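# Signal-to-Noise Limits for Sparse Gaussian CRF Solvers: Lower Bounds, Acceleration, and Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly a sparse Gaussian conditional random field (CRF) can be fitted when the inputs predict the $p$ outputs well. The relevant quantity is the fitted signal-to-noise ratio $\rho^\star=(|S_{yy}||\Lambda^\star|)^{1/p}$, where $S_{yy}\succ0$ is the second moment matrix of the outputs and $\Lambda^\star$ is the fitted noise precision. We obtain three results.

1. On *every* data set with standardized outputs, Newton coordinate descent from its default start needs $\Omega(\rho^\star/\log^2(p\rho^\star))$ sweeps to come within $p$ of the optimal value. This holds for all update orders, active sets, inner stopping rules and decreasing penalty schedules. An example attains the bound up to the logarithmic factor.
2. Two natural repairs meet a barrier at $\sqrt{\rho^\star}$. For descent methods that change one parameter block at a time from the default start, the barrier holds on every such data set, up to logarithms. For active set methods with exact solves, started at the best model with diagonal precision, it holds on an explicit family.
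3. When the input covariance and fitted precision are well conditioned and the problem is suitably scaled, a splitting method tuned to $\rho^\star$ converges globally in $O(\sqrt{\rho^\star})$ iterations times a logarithm.

## 1. Introduction

The sparse Gaussian CRF fits a conditional distribution of outputs given inputs by minimizing a convex, $\ell_1$ penalized negative log-likelihood (Sohn & Kim, 2012; Yuan & Zhang, 2012). Wytock & Kolter (2013) made the model practical by adapting the Newton coordinate descent method of Hsieh et al. (2011), and reported large speedups over first-order solvers. McCarter & Kim (2016) scaled it further by alternating between the two parameter blocks. Recently, Zhao & Feng (2026) proved that the loss is self-concordant, so the proximal Newton theory of Tran-Dinh et al. (2015) applies.

However, that theory counts outer iterations, and much of the running time is spent in the coordinate sweeps inside them. We know of no lower bound on the number of these sweeps. General results on coordinate methods give upper bounds (Beck, 2015) or lower bounds for specially built quadratics (Sun & Ye, 2021). Coupling between parameter blocks is also a familiar cause of slow convergence in Gibbs sampling and EM (Roberts & Sahu, 1997; Liu et al., 1998). None of this work says which CRF data sets are slow.

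In this paper we show that every data set on which the model fits well is slow, and we examine how much can be gained by changing the algorithm. First, we prove that under Newton coordinate descent the signal-to-noise ratio of the iterate grows at most linearly in the number of sweeps, up to logarithms. The result assumes standardized outputs and the default start. It makes no assumption on the inputs, on sparsity, or on conditioning. Second, we prove lower bounds for exact alternating minimization, for general block descent, and for active set methods with exact solves. Third, we show that on well-conditioned problems a Douglas–Rachford iteration reduces the linear dependence to a square root, so the linear dependence is not intrinsic to the problem.

## 2. The model and its signal-to-noise ratio

Let $X\in\mathbb R^{m\times n}$ and $Y\in\mathbb R^{m\times p}$ hold the samples, divided by $\sqrt m$, so that $S_{xx}=X^TX$, $S_{xy}=S_{yx}^T=X^TY$ and $S_{yy}=Y^TY$. We assume $S_{yy}\succ0$ throughout. Matrix norms without a subscript are Frobenius norms. For $w=(\Lambda,\Theta)$ with $\Lambda\succ0$, write

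$$\Sigma=\Lambda^{-1},\qquad B=-\Theta\Sigma,\qquad \Psi=B^TS_{xx}B,\qquad E(w)=\|(Y-XB)\Lambda^{1/2}\|^2 .$$

The objective is $F=f+P$, where

$$f(w)=-\log|\Lambda|+\operatorname{tr}(S_{yy}\Lambda+2S_{yx}\Theta+\Sigma\Theta^TS_{xx}\Theta)=-\log|\Lambda|+E(w)\tag{1}$$

and $P(w)=\lambda(\|\Lambda\|_{1,\star}+\|\Theta\|_1)$. Here $\lambda>0$, and $\|\cdot\|_{1,\star}$ sums the absolute off-diagonal entries. The derivatives we need are

$$\nabla_\Lambda f=S_{yy}-\Sigma-\Psi,\qquad \nabla_\Theta f=2(S_{xy}-S_{xx}B),\qquad h_i:=\frac{\partial^2f}{\partial\Lambda_{ii}^2}=\Sigma_{ii}(\Sigma_{ii}+2\Psi_{ii}).\tag{2}$$

Expanding the square gives the exact remainder at any point $w^\circ$:

$$f(w)-f(w^\circ)-\langle\nabla f(w^\circ),w-w^\circ\rangle=\operatorname{tr}(\Sigma^\circ\Lambda)-\log|\Sigma^\circ\Lambda|-p+\|X(\Theta+B^\circ\Lambda)\Lambda^{-1/2}\|^2 .\tag{3}$$

Let $w^\star$ minimize $F$, with value $F^\star$. We define

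$$\rho(w)=(|S_{yy}|\,|\Lambda|)^{1/p},\qquad \rho^\star=\rho(w^\star).$$

This compares the total variance of the outputs with the variance that the model attributes to noise. For one output and no penalty, $\rho^\star=1/(1-R^2)$.

The function $E+P$ is positively homogeneous of degree one. Optimality along the ray through $w^\star$ therefore gives $E(w^\star)+P(w^\star)=p$, and hence

$$F^\star=p+\log|S_{yy}|-p\log\rho^\star,\qquad F(w)-F^\star\ge p\Big(\log\frac{\rho^\star}{\rho(w)}-1\Big).\tag{4}$$

Call $w$ a *coarse solution* if $F(w)-F^\star\le p$. By (4), every coarse solution has $\rho(w)\ge\rho^\star/e^2$.

## 3. Optimization methods

We define the classes of methods broadly, so that the lower bounds cover variants of the published algorithms.

### 3.1. Coordinate Newton methods

The Newton model at $w$ is

$$q(\Delta)=\langle\nabla f(w),\Delta\rangle+\tfrac12\nabla^2f(w)[\Delta,\Delta]+P(w+\Delta)-P(w).$$

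Fix $\sigma\in(0,1]$. A *coordinate Newton run* is any finite sequence of operations of the following three kinds.

- **Newton step with $k$ sweeps.** Starting from $\Delta=0$, make a sequence of moves. Each move either minimizes $q$ over one diagonal entry of $\Delta_\Lambda$, or changes the remaining entries of $\Delta$ (off-diagonal entries of $\Delta_\Lambda$ and entries of $\Delta_\Theta$) in any way that does not increase $q$. Each diagonal entry is visited at most $k$ times. Then move to $w+\alpha\Delta$, where $\alpha\in(0,1]$ satisfies
$$F(w+\alpha\Delta)\le F(w)+\sigma\alpha\,q(\Delta).\tag{5}$$
- **Free step.** Change $w$ in any way that fixes the diagonal of $\Lambda$ and does not increase $F$.
- **Warm start.** Decrease $\lambda$ and keep $w$.

The cost $T$ of a run is the sum of $k$ over its Newton steps. The usual Armijo test with parameter $\sigma$ (Tseng & Yun, 2009) implies (5).

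The class contains the algorithm of Wytock & Kolter, including its active sets, warm starts and truncated inner loop. It also contains the algorithm of McCarter & Kim, whose $\Theta$ update is a free step. It even allows $\Theta$ and the off-diagonal part of $\Lambda$ to be optimized exactly at no cost.

### 3.2. Block methods and lazy methods

A *block descent method* changes only one of $\Lambda$ and $\Theta$ in each step, and keeps $F$ at or below its initial value. Nothing else is required, so exact block solves and over-relaxation are allowed.

A method started at a point with diagonal $\Lambda$ is *lazy* if it obeys two rules.

1. A zero entry stays zero until its optimality condition has failed at some iterate.
2. The parameters of output $j$, namely row $j$ of $\Lambda$ and column $j$ of $\Theta$, stay fixed until one of their optimality conditions has failed at some iterate.

Subject to these rules, one iteration may perform any computation. The active set Newton method is lazy whether its subproblems are solved exactly or by coordinate descent, because $F$ separates over blocks of outputs when $\Lambda$ is constrained to be block diagonal.

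### 3.3. A splitting method

Suppose $S_{xx}\succ0$, and set

$$S=\begin{bmatrix}S_{xx}&S_{xy}\\S_{yx}&S_{yy}\end{bmatrix},\qquad \Omega=\begin{bmatrix}\Omega_{xx}&\Theta\\ \Theta^T&\Lambda\end{bmatrix},\qquad C=\Omega_{xx}-\Theta\Lambda^{-1}\Theta^T .$$

The decomposition of the joint likelihood used by Yuan & Zhang (2012) is

$$-\log|\Omega|+\operatorname{tr}(S\Omega)=f(\Lambda,\Theta)-\log|C|+\operatorname{tr}(S_{xx}C).\tag{6}$$

The CRF is thus a graphical lasso whose input block is unpenalized. Algorithm 1 applies Douglas–Rachford splitting (Lions & Mercier, 1979) to this problem. Such splittings are standard for the graphical lasso (Boyd et al., 2011). Our contribution is the choice of $\eta$ and $g$, and the analysis.

> **Algorithm 1.** Splitting method for the sparse Gaussian CRF
>
> **Input:** $S$, $\lambda$, and parameters $r,\kappa\ge1$.
>
> **Initialize:** $a=1/(4\kappa^3)$, $b=4\kappa^3r$, $\eta=r^{3/2}/\kappa^2$, $V_0=0$. Let $g(x)=-1/\bar x+(x-\bar x)/b^2$, where $\bar x$ is the point of $[a,b]$ nearest to $x$.
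>
> **For** $t=0,1,\dots$
> 1. Solve $\Omega_t+\eta\,g(\Omega_t)=V_t-\eta S$ by one eigendecomposition, with $g$ acting on eigenvalues.
> 2. Set $\Omega_t'=\operatorname{prox}_{\eta P}(2\Omega_t-V_t)$ by soft thresholding, and read $w_t$ off the blocks of $\Omega'_t$.
> 3. Set $V_{t+1}=V_t+\Omega_t'-\Omega_t$.

An iteration costs $O((n+p)^3)$. For $n=O(p)$ this is the cost of a dense gradient evaluation.

## 4. Theoretical results

We use the following two assumptions. Each applies only where it is named.

1. **Default start.** The outputs are standardized, $(S_{yy})_{ii}=1$, and the method starts at $\Lambda=I$, $\Theta=0$.
2. **Regularity.** We have $\rho^\star\ge1$ and $\lambda\le1$. For some $\kappa\ge1$, the eigenvalues of $S_{xx}$ and of $\Lambda^\star/\rho^\star$ lie in $[1/\kappa,\kappa]$, and $\|B^\star\|_{\rm op}\le\kappa$.

**Theorem 1.** *Under Assumption 1, every point $w$ of a coordinate Newton run of cost $T\ge1$ satisfies*

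$$\rho(w)\le\frac{16T}{\sigma}\log^2\frac{24pT}{\sigma}.$$

*If $\rho^\star\ge8$ for the final value of $\lambda$, then reaching a coarse solution requires*

$$T\ge\frac{\sigma\rho^\star}{120\log^2(24p\rho^\star)}.$$

The proof is in Appendix A. The idea is that raising $\Lambda_{ii}$ with $\Theta$ fixed disturbs the predictions, so a coordinate step can raise $\sqrt{\Lambda_{ii}}$ only by about the square root of the decrease it earns. The total available decrease is logarithmic in the precision, while the distance to be covered is its square root.

Wytock & Kolter allow $O(t)$ sweeps in outer iteration $t$. For fixed $\sigma$, their implementation therefore needs $\Omega(\sqrt{\rho^\star}/\log(p\rho^\star))$ outer iterations. By comparison, self-concordance bounds the damped phase of exact, unrestricted proximal Newton by a constant times the initial gap when $S_{xx}\succ0$. That gap is only $p\log\rho^\star-\log|S_{yy}|$.

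The next theorem shows that exact block solves do not remove the linear dependence, and that over-relaxation can save at most about a square root.

**Theorem 2.** *Start from $\Theta_0=0$.*

*(a) If $\Lambda_t$ minimizes $F(\cdot,\Theta_{t-1})$ and $\Theta_t$ minimizes $F(\Lambda_t,\cdot)$ for $t\ge1$, then $\rho(w_T)\le T$ for all $T\ge1$. Thus $w_T$ can be a coarse solution only if $T\ge\rho^\star/e^2$.*

*(b) Let $\Gamma=(F(w_0)-\log|S_{yy}|)/p$. After $T$ changes of $\Lambda$, any block descent method has*

$$\rho(w)\le(T+1)^2\big(2\Gamma+4\log(T+1)\big).$$

*For $\rho^\star\ge1$, a coarse solution requires $T+1\ge\sqrt{\rho^\star/(15(\Gamma+\log\rho^\star))}$.*

Under Assumption 1, $\Gamma=1-\frac1p\log|S_{yy}|$, which is at most logarithmic in the condition number of $S_{yy}$. Our upper bound is the following.

**Theorem 3.** *Under Assumption 2, for $0<\epsilon<1$, Algorithm 1 with $r=\rho^\star$ achieves $F(w_t)-F^\star\le\epsilon$ after*

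$$O\Big(\kappa^8\sqrt{\rho^\star}\,\log\frac{\kappa\rho^\star(n+p)}{\epsilon}\Big)$$

*iterations. Any $r\ge1$ within a constant factor of $\rho^\star$ also works, if $\kappa$ is enlarged by that factor.*

The generic Douglas–Rachford bound is the square root of the Hessian condition number (Giselsson & Boyd, 2017). For (6) this is of order $\rho^\star$. We gain a further square root because the stiffest directions have a substantial component in the unpenalized block. Accelerated gradient methods can be expected to reach a similar rate close to $w^\star$. Theorem 3 holds from a cold start and depends on the dimension only through the logarithm.

Finally, one might try to avoid Theorems 1 and 2 by initializing well and solving the Newton subproblems exactly. In the worst case a square root remains.

**Theorem 4.** *For each $n\ge3$ there is an instance with $p=n+1$, $S_{xx}=I$ and $\frac29n^2\le\rho^\star\le12n^2$ that satisfies Assumption 2 with $\kappa=18$ and has the following property. Every lazy method started at the minimizer $w_0$ of $F$ over diagonal $\Lambda$ and arbitrary $\Theta$ satisfies*

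$$F(w_T)-F^\star\ge(1-4T/n)\,\big(F(w_0)-F^\star\big).$$

*The initial gap is positive, so halving it takes $\Omega(\sqrt{\rho^\star})$ iterations.*

Theorems 2, 3 and 4 are proved in Appendices B, C and D.

## 5. Examples

**When the ratio is large.** Suppose each output has a linear predictor with $\ell_1$ norm at most $K$ and mean squared residual at most $v$. Collect the predictors in $B$, and take $\Lambda=I/(v+\lambda K)$ and $\Theta=-B\Lambda$. This point has $E+P\le p$, so (4) gives

$$\rho^\star\ge\frac{|S_{yy}|^{1/p}}{v+\lambda K}.$$

The statistical theory of Wytock & Kolter uses $\lambda$ of order $\sqrt{\log(pn)/m}$. With that choice, and with $K$ and $|S_{yy}|^{1/p}$ of order one, $\rho^\star$ is at least of order $\min\{1/v,\sqrt{m/\log(pn)}\}$. In an accurate forecasting problem, our lower bound on the number of sweeps therefore grows with the sample size until it reaches the noise floor.

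**Decoupled outputs.** Let $n=p$, $S_{xx}=S_{yy}=I$ and $S_{xy}=(\beta+\lambda/2)I$, with $\beta\ge1/2$ and $\beta+\lambda/2\le1$. At $\Lambda=\ell I$ and $\Theta=-\beta zI$ with $z\ge0$, all off-diagonal gradients vanish, and

$$F/p=-\log\ell+\ell/\rho^\star+\beta^2(z-\ell)^2/\ell,\qquad \rho^\star=1/(1-\beta^2).$$

The optimum is $z=\ell=\rho^\star$, and Assumption 2 holds with $\kappa=1$. Theorems 1 and 3 therefore separate the two kinds of algorithm on the same instances.

This family also shows that Theorem 1 is tight up to its logarithmic factor. Alternate the free step $z\leftarrow\ell$ with a one-sweep Newton step in $\Lambda$, which is

$$\ell\leftarrow\ell+\frac{1-\ell/\rho^\star}{1/\ell+2\beta^2}.$$

For $1\le\ell\le\rho^\star$ the denominator lies in $[1,3]$. The second derivative of $F$ in $\ell$ is decreasing, so (5) holds with $\alpha=1$. Hence $\rho^\star-\ell$ stays nonnegative and contracts by a factor of at most $1-1/(3\rho^\star)$ per sweep. After $\lceil3\rho^\star\rceil$ sweeps, $\ell\ge(1-1/e)\rho^\star$, and one more free step gives a coarse solution.

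The exponent in Theorem 2(b) is attained by an extreme form of over-relaxation (compare Young, 1954):

$$(\ell,z)=(j^2,\,j(j-1))\ \to\ (j^2,\,j(j+1))\ \to\ ((j+1)^2,\,j(j+1)),\qquad j=1,2,\dots$$

Here $(z-\ell)^2/\ell=1$ throughout, so $F$ does not increase while $\ell\le\rho^\star$. After $T$ changes of $\Lambda$ we have $\rho(w)=(T+1)^2$.

**A hidden chain.** The instance for Theorem 4 embeds the chain quadratic of Nesterov (2004) in the regression coefficients. Index the inputs by $1,\dots,n$ and the outputs by $0,\dots,n$. Let $B^\circ_{kk}=1$ for $1\le k\le n$ and $B^\circ_{k,k+1}=-1$ for $1\le k<n$, with all other entries zero. In particular, column $0$ of $B^\circ$ is zero. Set

$$r=n^2,\qquad \lambda=\frac1{16rp},\qquad \gamma=\tfrac12e_1+\sum_{j=1}^ne_j,$$

$$S_{xx}=I,\qquad S_{xy}=(1+\lambda/2)B^\circ,\qquad S_{yy}=I/r+B^{\circ T}B^\circ-\lambda(e_0\gamma^T+\gamma e_0^T).\tag{7}$$

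Edges from output $0$ lower the objective substantially only when many of them are present. The optimality conditions reveal at most one new such edge per iteration.

## 6. Conclusion and discussion

For Newton coordinate descent from the default start, a good fit forces a long run. The number of sweeps is nearly linear in the fitted signal-to-noise ratio or larger, and no choice of order, active set or inner schedule changes this. On regular instances a square root is achievable. The two natural repairs we considered cannot do substantially better than that in the worst case.

The results have limits. The constants in Theorems 1 and 3 are not optimized, so these theorems describe scaling and do not predict running times on existing benchmarks. Theorem 3 excludes $n>m$, although Theorems 1 and 2 allow it. Algorithm 1 belongs to neither class of Section 3.2, and we do not claim that $\sqrt{\rho^\star}$ is optimal among all algorithms. It remains open whether a method with comparable cost per iteration can achieve a smaller exponent.

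# Appendices

## A. Analysis of Coordinate Newton Methods

Let $c_i=(S_{yy}^{1/2})_{ii}$. Each row of $S_{yy}^{1/2}$ has unit norm, so $c_i\le1$. The eigenvalues of $S_{yy}$ are at most $p$, so $S_{yy}^{1/2}\succeq S_{yy}/\sqrt p$ and $c_i\ge p^{-1/2}$. Define the potential

$$s(w)=\frac1p\sum_{i=1}^pc_i\sqrt{\Lambda_{ii}} .$$

Hadamard's inequality for $S_{yy}^{1/2}$ and for $\Lambda$, followed by the arithmetic-geometric mean inequality, gives

$$\rho(w)\le s(w)^2,\qquad \log|\Lambda|\le p\big(\log p+2\log s(w)\big).\tag{8}$$

The first lemma shows that the diagonal curvatures cannot be small unless the model fits poorly.

**Lemma 1.** *For every $w$,* $\ \sum_i c_i^2/(h_i\Lambda_{ii})\le p/2+E(w)$.

The second lemma limits the progress of one Newton step.

**Lemma 2.** *If a Newton step with $k$ sweeps leads from $w$ to $w^+$ and lowers $F$ by $d$, then*

$$p\,\big(s(w^+)-s(w)\big)\le\sqrt{\frac{k\,d\,(p/2+E(w))}{2\sigma}} .$$

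*Proof (of Theorem 1).* Let $\bar s$ be the larger of $1$ and the maximum of $s$ over the run. Set $L=1+\log p+2\log\bar s\ge1$.

Let $F_t$ be the objective after operation $t$, evaluated with the current $\lambda$. Then $F_0=p$, and none of the three operations increases $F_t$. By (1) and (8),

$$E(w_t)+(p-F_t)\le p+\log|\Lambda_t|\le pL .$$

Both terms on the left are nonnegative. Hence $E(w_t)\le pL$ for all $t$, and the decreases $d$ of all Newton steps sum to at most $pL$.

Only Newton steps change $s$, and $s(w_0)\le1$. Summing Lemma 2 and applying Cauchy–Schwarz gives

$$\bar s\le1+\frac1p\sqrt{\frac{T\cdot pL\cdot\frac32pL}{2\sigma}}\le2L\sqrt{T/\sigma}.$$

Substituting this into the definition of $L$ gives $L\le1+\log(4pT/\sigma)+2\log L$. Since $2\log L\le L/2+0.78$, we obtain $L\le2\log(24pT/\sigma)$. The first claim now follows from $\rho(w)\le\bar s^2\le4L^2T/\sigma$.

A coarse solution has $\rho(w)\ge\rho^\star/e^2>1$. By (8), this rules out $T=0$. If $T\ge\sigma\rho^\star$, the second claim is immediate. Otherwise the first claim gives $\rho^\star/e^2\le16(T/\sigma)\log^2(24p\rho^\star)$, and $16e^2<120$. □

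### A.1. Proofs of Lemmas

*Proof (of Lemma 1).* Let $U=YS_{yy}^{-1/2}$. Its columns $u_i$ are orthonormal, and $u_i^TYe_i=c_i$. Put $R=Y-XB$ and $\xi_i=u_i^TRe_i/\sqrt{\Sigma_{ii}}$.

Since $Re_i=(R\Lambda^{1/2})(\Sigma^{1/2}e_i)$, Cauchy–Schwarz gives $\xi_i^2\le\|u_i^TR\Lambda^{1/2}\|^2$. Therefore

$$\sum_i\xi_i^2\le\|U^TR\Lambda^{1/2}\|^2\le E(w).$$

Next, $\|XBe_i\|^2=\Psi_{ii}$, so

$$c_i=u_i^TXBe_i+u_i^TRe_i\le\sqrt{\Psi_{ii}}+\xi_i\sqrt{\Sigma_{ii}}\le\sqrt{(2\Psi_{ii}+\Sigma_{ii})(\tfrac12+\xi_i^2)} .$$

Finally, $\Sigma_{ii}\Lambda_{ii}\ge1$ and (2) give $h_i\Lambda_{ii}\ge\Sigma_{ii}+2\Psi_{ii}$. Thus $c_i^2/(h_i\Lambda_{ii})\le\frac12+\xi_i^2$. Summing over $i$ proves the lemma. □

*Proof (of Lemma 2).* As a function of the $i$th diagonal entry, $q$ is a quadratic with second derivative $h_i$. A minimizing move of size $\mu$ therefore lowers $q$ by $h_i\mu^2/2$. No move raises $q$, and the final value $\Delta_{ii}$ of that entry is a sum of at most $k$ such moves. By Cauchy–Schwarz,

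$$\sum_ih_i\Delta_{ii}^2\le-2k\,q(\Delta).$$

By concavity of the square root, Cauchy–Schwarz and Lemma 1,

$$p\,\big(s(w^+)-s(w)\big)\le\frac\alpha2\sum_i\frac{c_i\Delta_{ii}}{\sqrt{\Lambda_{ii}}}\le\frac\alpha2\sqrt{-2k\,q(\Delta)}\,\sqrt{p/2+E(w)} .$$

Condition (5) and $\alpha\le1$ give $-\alpha^2q(\Delta)\le d/\sigma$, which completes the proof. □

## B. Analysis of Block Methods

Write $\tau(\Lambda)=\operatorname{tr}(S_{yy}\Lambda)=\|Y\Lambda^{1/2}\|^2$. The arithmetic-geometric mean inequality gives $\rho(w)\le\tau(\Lambda)/p$.

*Proof (of Theorem 2(a)).* Let $\psi_t=\tau(\Lambda_t)+\lambda\|\Lambda_t\|_{1,\star}$. It suffices to show that $\psi_t\le pt$.

The optimality condition for $\Lambda_{t+1}$ is

$$S_{yy}+Z=\Lambda_{t+1}^{-1}+\Lambda_{t+1}^{-1}\Theta_t^TS_{xx}\Theta_t\Lambda_{t+1}^{-1},$$

where $\langle Z,\Lambda\rangle\le\lambda\|\Lambda\|_{1,\star}$ for all $\Lambda$, with equality at $\Lambda_{t+1}$. Taking the inner product with $\Lambda_{t+1}$ gives

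$$\psi_{t+1}=p+\|X\Theta_t\Lambda_{t+1}^{-1/2}\|^2 .$$

In particular $\psi_1=p$. For $t\ge1$, taking the inner product with $\Lambda_t$ gives

$$\|X\Theta_t\Lambda_{t+1}^{-1}\Lambda_t^{1/2}\|^2\le\psi_t.$$

Optimality of $\Theta_t$ along its own ray gives

$$\|X\Theta_t\Lambda_t^{-1/2}\|^2=-\operatorname{tr}(S_{yx}\Theta_t)-\tfrac\lambda2\|\Theta_t\|_1\le\sqrt{\tau(\Lambda_t)}\,\|X\Theta_t\Lambda_t^{-1/2}\|,$$

so $\|X\Theta_t\Lambda_t^{-1/2}\|^2\le\psi_t$ as well. Combining the two bounds,

$$\|X\Theta_t\Lambda_{t+1}^{-1/2}\|^2=\big\langle X\Theta_t\Lambda_t^{-1/2},\,X\Theta_t\Lambda_{t+1}^{-1}\Lambda_t^{1/2}\big\rangle\le\psi_t .$$

Hence $\psi_{t+1}\le\psi_t+p$. □

*Proof (of Theorem 2(b)).* Let $p\nu$ be the maximum of $E$ over the run, and let $\phi(\Theta)=-\operatorname{tr}(S_{yx}\Theta)$. At every iterate,

$$|\tau(\Lambda)-\phi(\Theta)|=\big|\langle Y\Lambda^{1/2},(Y-XB)\Lambda^{1/2}\rangle\big|\le\sqrt{\tau(\Lambda)\,p\nu}.$$

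A change of $\Theta$ leaves $\tau$ fixed. A change of $\Lambda$ leaves $\phi$ fixed, so the new value $\tau_+$ satisfies

$$\tau_+-\sqrt{\tau_+p\nu}\le\phi\le\tau+\sqrt{\tau p\nu}.$$

Rearranging and dividing by $\sqrt{\tau_+}+\sqrt\tau$ gives $\sqrt{\tau_+}\le\sqrt\tau+\sqrt{p\nu}$. Initially $\tau=E(w_0)\le p\nu$. Thus $\rho(w)\le(T+1)^2\nu$ throughout the run.

By (1), every iterate also satisfies

$$E(w)\le F(w_0)+\log|\Lambda|=p\big(\Gamma+\log\rho(w)\big).$$

Hence $\nu\le\Gamma+2\log(T+1)+\log\nu$. Since $\log\nu\le\nu/2$, we get $\nu\le2\Gamma+4\log(T+1)$, which proves the first claim.

For the second claim, note that $\Gamma\ge1$, because $f(\Lambda,0)\ge p+\log|S_{yy}|$. The claim is therefore immediate if $T+1\ge\sqrt{\rho^\star}$. Otherwise a coarse solution forces $\rho^\star/e^2\le2(T+1)^2(\Gamma+\log\rho^\star)$, and $2e^2<15$. □

## C. Analysis of the Splitting Method

The only properties of $r$ that we use are that $r\ge1$ and that the spectrum of $\Lambda^\star/r$ lies in $[1/\kappa,\kappa]$. By (6), a minimizer of $-\log|\Omega|+\operatorname{tr}(S\Omega)+P$ is

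$$\Omega^\star=M\begin{bmatrix}S_{xx}^{-1}&0\\0&\Lambda^\star\end{bmatrix}M^T,\qquad M=\begin{bmatrix}I&-B^\star\\0&I\end{bmatrix}.$$

Both $M$ and $M^{-1}$ have operator norm at most $2\kappa$. The spectrum of $\Omega^\star$ therefore lies in $[a,b]$, and $g(\Omega^\star)=-\Omega^{\star-1}$.

**Lemma 3.** *For any symmetric $\Omega$, let $D=\Omega-\Omega^\star$ and $G=g(\Omega)-g(\Omega^\star)$. Then*

$$\|D\|^2\le16\kappa^6r^2\langle D,G\rangle,\qquad \|G\|^2\le16\kappa^4\|G_{xx}\|^2+\frac{512\kappa^{10}}r\langle D,G\rangle .$$

*Proof (of Theorem 3).* Optimality gives $Z^\star:=-g(\Omega^\star)-S\in\partial P(\Omega^\star)$. Put $V^\star=\Omega^\star-\eta Z^\star$. Step 2 of the algorithm gives $Z_t:=(2\Omega_t-V_t-\Omega_t')/\eta\in\partial P(\Omega_t')$.

Let $D,G$ be as in Lemma 3 for $\Omega=\Omega_t$, and let $D'=\Omega_t'-\Omega^\star$ and $G'=Z_t-Z^\star$. Convexity of $P$ gives $\langle D',G'\rangle\ge0$. The input block is unpenalized, so $G'_{xx}=0$. The three steps of the algorithm read

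$$V_t-V^\star=D+\eta G,\qquad D-\eta G=D'+\eta G',\qquad V_{t+1}-V^\star=D-\eta G'=D'+\eta G .$$

It follows that

$$\begin{aligned}\|V_t-V^\star\|^2-\|V_{t+1}-V^\star\|^2&=\eta^2\|G+G'\|^2+2\eta\langle D,G\rangle+2\eta\langle D',G'\rangle\\&\ge\eta^2\|G_{xx}\|^2+2\eta\langle D,G\rangle .\end{aligned}$$

On the other hand, Lemma 3 and $\eta=r^{3/2}/\kappa^2$ give

$$\|D+\eta G\|^2\le16\kappa^4\cdot\eta^2\|G_{xx}\|^2+\big(8\kappa^8\sqrt r+1+256\kappa^8\sqrt r\big)\cdot2\eta\langle D,G\rangle .$$

Therefore

$$\|V_{t+1}-V^\star\|^2\le\Big(1-\frac1{265\kappa^8\sqrt r}\Big)\|V_t-V^\star\|^2 .$$

The initial error is $\|V^\star\|\le(b+\eta)(n+p)$, since the entries of $Z^\star$ are at most $\lambda\le1$ in absolute value. Both $\langle D,G\rangle$ and $\langle D',G'\rangle$ are nonnegative, so

$$\|w_t-w^\star\|\le\|D'\|\le\|D-\eta G\|\le\|V_t-V^\star\|.$$

It remains to bound the objective. Once $\|D'\|\le1/(2\kappa)$, we have $\Lambda_t\succeq\Lambda^\star/2$, and the remainder (3) at $w^\circ=w^\star$ is at most $9\kappa^4\|D'\|^2$. The gradient term and the change in $P$ together contribute at most $2\lambda\|w_t-w^\star\|_1\le2(n+p)\|D'\|$. The iteration bound follows. □

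*Proof (of Lemma 3).* Let $(x_i,u_i)$ and $(y_j,v_j)$ be orthonormal eigensystems of $\Omega$ and $\Omega^\star$. Then

$$u_i^TDv_j=(x_i-y_j)\,u_i^Tv_j,\qquad u_i^TGv_j=(g(x_i)-g(y_j))\,u_i^Tv_j .$$

The point $\bar x_i$ lies between $x_i$ and $y_j$. Hence $g(x_i)-g(y_j)=k_{ij}(x_i-y_j)$, where $k_{ij}$ is a convex combination of $1/(\bar x_iy_j)$ and $1/b^2$. In particular $1/b^2\le k_{ij}\le1/(ay_j)$.

The lower bound on $k_{ij}$ gives $\langle D,G\rangle\ge\|D\|^2/b^2$, which is the first claim.

Let $J$ be the last $p$ columns of $M$, so that $\Omega^\star\succeq J\Lambda^\star J^T$. The upper bound on $k_{ij}$ gives

$$\langle D,G\rangle=\sum_{i,j}\frac{(u_i^TGv_j)^2}{k_{ij}}\ge a\operatorname{tr}(G\Omega^\star G)\ge\frac{r}{4\kappa^4}\|GJ\|^2 .$$

The symmetric matrix $M^TGM$ has upper left block $G_{xx}$, and its last $p$ columns are $M^TGJ$. Thus

$$\|G\|^2\le16\kappa^4\|M^TGM\|^2\le16\kappa^4\big(\|G_{xx}\|^2+8\kappa^2\|GJ\|^2\big).$$

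Combining the last two displays proves the second claim. □

## D. Analysis of the Hidden Chain

We prove Theorem 4 for the instance (7).

**Validity and regularity.** We have $\|B^\circ\|_{\rm op}\le2$, and the last term of $S_{yy}$ in (7) has operator norm $\lambda\|\gamma\|\le\lambda p$.

Let $B$ be within $\lambda/2$ of $S_{xy}$ entrywise, and let $Z$ have entries at most $\lambda$ in absolute value. Then $\|B-B^\circ\|_{\rm op}\le\lambda p\le1$, so $\|B^TB-B^{\circ T}B^\circ\|_{\rm op}\le5\lambda p$. Therefore

$$\|S_{yy}+Z-B^TB-I/r\|_{\rm op}\le7\lambda p\le\frac1{2r}.$$

Taking $B=S_{xy}$ and $Z=0$ shows that $S\succ0$, so (7) comes from a data set with $m=n+p$.

By (2), the optimum satisfies $\Sigma^\star=S_{yy}+Z-B^{\star T}B^\star$ for such a pair $(B^\star,Z)$. Hence $\frac23rI\preceq\Lambda^\star\preceq2rI$ and $\|B^\star\|_{\rm op}\le3$.

We also have $I/(2r)+B^{\circ T}B^\circ\preceq S_{yy}\preceq6I$. The nonzero columns of $B^\circ$ form a matrix of determinant one, so $|S_{yy}|\ge1/(2r)\ge3^{-p}$. It follows that $\frac29r\le\rho^\star\le12r$, and Assumption 2 holds with $\kappa=18$.

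**The starting point.** At $w^\circ=(rI,-rB^\circ)$ the gradients are

$$\nabla_\Lambda f=-\lambda(e_0\gamma^T+\gamma e_0^T),\qquad \nabla_\Theta f=\lambda B^\circ .$$

The only optimality condition that fails is the one for $\Lambda_{01}$. Since $F$ is strictly convex here, $w_0=w^\circ$.

For any $w$, put $W=\Theta+B^\circ\Lambda$ and $u_j=\Lambda_{0j}$ for $j\ge1$. By (3),

$$\begin{aligned}F(w)-F(w_0)={}&\big[\operatorname{tr}(\Lambda/r)-\log|\Lambda/r|-p\big]+\|W\Lambda^{-1/2}\|^2\\&+\lambda\Big[\|\Lambda\|_{1,\star}-2\sum_{j\ge1}u_j\Big]+\lambda\big[\|\Theta\|_1+\langle B^\circ,\Theta\rangle\big]-\lambda u_1 .\end{aligned}\tag{9}$$

Each bracket is nonnegative.

**Propagation.** We show by induction that $w_t$ has three properties:

- The off-diagonal entries of $\Lambda$ vanish outside $\{0,\dots,t\}^2$.
- The outputs $j>t$ have their initial parameters.
- Columns $0,\dots,t$ of $\Theta$ are supported on the inputs $k\le t$.

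These hold for $t=0$. If they hold up to time $t$, then every iterate so far has all three properties with this same $t$. Consider any such iterate. Its $\Sigma$ is block diagonal. Columns $i\le t$ of $B$ are supported on inputs $k\le t$, and the other columns equal those of $B^\circ$.

For $j\ge t+2$, column $j$ of $B^\circ$ is supported on $\{j-1,j\}$. So row $j$ of $\Sigma$, row $j$ of $\Psi=B^TB$ and column $j$ of $B$ are the same as at $w_0$. By (2), all optimality conditions for output $j$ hold.

For $i\le t+1$ and $k>t+1$, both $\Theta_{ki}$ and its gradient vanish. The two laziness rules now give the three properties at time $t+1$. In particular, $u_{T+1}=0$ at $w_T$ whenever $T<n$.

**Progress after $T$ iterations.** Let $T<n$, and evaluate (9) at $w_T$. We have $W_{k0}=\Theta_{k0}+u_k-u_{k+1}$ for $k\le T$. Telescoping gives

$$u_1\le\sqrt T\,\|We_0\|+\|\Theta e_0\|_1 .$$

The last bracket of (9) is at least $\|\Theta e_0\|_1$. Cauchy–Schwarz gives $\|W\Lambda^{-1/2}\|^2\ge\|We_0\|^2/\Lambda_{00}$. By Hadamard's inequality, the first bracket is at least $y-1-\log y$, where $y=\Lambda_{00}/r$.

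Put $\theta=\lambda^2rT/4\le\frac12$. Maximizing first over $\|We_0\|$ and then over $y$ gives

$$F(w_0)-F(w_T)\le\sup_{y>0}\big[\theta y-(y-1-\log y)\big]=-\log(1-\theta)\le\frac{\lambda^2rT}2 .\tag{10}$$

**The initial gap.** For $z>0$, let $u_0=0$ and $u_j=z(n+1-j)/n$ for $j\ge1$. Consider the point

$$\Theta=-rB^\circ,\qquad \Lambda=rI+e_0u^T+ue_0^T+\frac{\|u\|^2}{r}e_0e_0^T .$$

The Schur complement at index $0$ equals $r$. So $\Lambda\succ0$, $|\Lambda|=r^p$ and $\Sigma_{00}=1/r$. Also $W=B^\circ ue_0^T$, and the last two brackets of (9) vanish. Using $\|u\|^2\le nz^2$, $\|B^\circ u\|^2=z^2/n$ and $r=n^2$, we obtain

$$F(w_0)-F^\star\ge\lambda z-\frac{\|u\|^2}{r^2}-\frac{\|B^\circ u\|^2}r\ge\lambda z-\frac{2z^2}{rn}.$$

The choice $z=\lambda rn/4$ gives $F(w_0)-F^\star\ge\lambda^2rn/8$. By (10), $T<n$ iterations remove at most a fraction $4T/n$ of this gap. For $T\ge n$ the claimed inequality is trivial. This proves Theorem 4. □
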